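# List-Decodable Linear Regression below the Anti-Concentration Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the optimal list size for list-decodable linear regression when the inliers have i.i.d. coordinates, with no anti-concentration assumption.

Suppose an $\alpha$ fraction of the examples are inliers, and the coordinate distribution has support $A$ and finite moments. For fixed $\alpha$, the optimal list size in dimension $d$ is $\Theta(d^\kappa)$, where $\kappa$ is the largest number of nonzero dilates of $A$ whose sumset has at most $1/\alpha$ elements. Thus the exponent is decided by the additive structure of the support, and the masses of the atoms play no role. We give an algorithm that attains this list size in time $d^{O(1/\alpha)}$ and tolerates additive noise.

On the hypercube, $\kappa=\lfloor 1/\alpha\rfloor-1$. Previously, a lower bound of $d$ was known, along with an algorithm for targets whose coordinates all have equal magnitude. For $\{\pm1\}^d$ with $1/\alpha$ an integer and $d$ large, we find the optimal list size exactly, as a count of lattice points in a cross-polytope. We also show that mixed linear regression on the hypercube has the same exponent.

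## 1 Introduction

This paper asks what can be learned about a linear function when most of the data is adversarial and the covariates are too discrete for a short list to exist.

In list-decodable learning [BBV08, CSV17], only an $\alpha$ fraction of the sample is genuine, and the learner must output a list containing a good hypothesis. Karmalkar, Klivans and Kothari [KKK19] and Raghavendra and Yau [RY20] gave the first efficient algorithms for linear regression in this model. Their list sizes depend only on $\alpha$. They require a certifiable form of *anti-concentration*, the condition that every hyperplane through the origin carries less than an $\alpha$ fraction of the inlier distribution. Later work obtained exact recovery [IK22], handled anti-concentrated product distributions in quasi-polynomial time [BKRTV24], and proved statistical query lower bounds for Gaussian inliers [DKPPS21].

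Binary features violate anti-concentration for every $\alpha\le 1/2$. Theorem 6.1 of [KKK19] shows that on the grid $\{0,\dots,q-1\}^d$ with $\alpha=1/q$, at least $d$ candidates are needed. That paper treats this as an impossibility result, and avoids it by assuming that all coordinates of the target have equal magnitude.

A list of polynomial size would still be useful. On the hypercube without noise, $O(\log d)$ trusted examples pick out its correct member. So we ask: *how long must the list be when anti-concentration fails, and can such a list be found efficiently?* We know of no earlier upper bound for general targets in this regime, and no lower bound beyond $d$. We answer both questions for i.i.d. coordinates.

**Related work.** Discrete covariates are a classical source of non-identifiability in mixtures of regressions [Hen00]. The closest combinatorial work is that of Amireddy, Behera, Paraashar, Srinivasan and Sudan [ABPSS24], who bound the list size for decoding linear functions on the cube up to the minimum distance. Their lists have constant size. Our structure theorem starts from their outline: use anti-concentration to reduce to sparse functions, then compare supports.

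Our exact count uses a power ideal whose Hilbert function was computed by Backelin and Oneto [BO15]. The passage from point sets to power ideals is familiar from zonotopal algebra [HR11].

Our algorithm borrows the maximally uniform weights of [KKK19] and the moment descent of [LL18]. It also uses label-conditioned moment tensors, as in [DIKZ25], and the adjusted (Appell) polynomials of [KS17, LL22].

### 1.1 Our Results

Let $\mu$ be a distribution on $\mathbb R$ that has finite moments and is not a point mass. Let $A$ be its support, and put $D=\mu^{\otimes d}$ and $h=\lfloor 1/\alpha\rfloor$.

**Model 1.1** ([KKK19]). Let $0<\alpha<1$ and $\|\ell^*\|_2\le 1$. A sample from $\mathrm{Lin}_D(\alpha,\ell^*)$ is an unordered multiset of $n$ pairs $(x_i,y_i)$.

1. A set $\mathcal I$ of $\alpha n$ *inliers* has independent $x_i\sim D$ and $y_i=\langle \ell^*,x_i\rangle+\zeta_i$. The noise terms are arbitrary subject to $\sum_{i\in\mathcal I}\zeta_i^2\le\zeta^2|\mathcal I|$.
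2. The remaining pairs are arbitrary and may depend on the inliers.

Algorithms know $\alpha$ and $\mu$, and can sample from $\mu$. Constants may depend on $\alpha$ and $\mu$, but never on $d$. We do not estimate them, and some come from compactness arguments.

**Definition 1.2** (Dilate number). Let $\kappa=\kappa(A,h)$ be the largest $k\ge0$ for which there are nonzero reals $c_1,\dots,c_k$ with
$$|c_1A+\dots+c_kA|\le h .$$

**Theorem 1.3** (Optimal list size). *Let $\zeta=0$. There are constants $C,\eta_0>0$ such that:*

1. *For $n\ge Cd$, an inefficient estimator outputs at most $Cd^\kappa$ vectors, which include $\ell^*$ with probability at least $0.99$.*
2. *For any $n$, an algorithm that lists a vector within $\eta_0$ of $\ell^*$ with probability at least $p$, for every $\ell^*$, needs list size at least $p\binom d\kappa$.*

The following values are verified in Section 6.

| Support $A$ | Exponent $\kappa$ |
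|---|---|
| two points, with any bias | $h-1$ |
| $\{0,1,\dots,q-1\}$ | $\lfloor (h-1)/(q-1)\rfloor$ |
| $\{0,1,\sqrt2\}$ | $\sqrt{2h}+O(1)$ |
| more than $h$ points | $0$ |

The bound of [KKK19] is the case $h=q$ of the second row. The table also shows that anti-concentration does not determine the list size. The uniform distributions on $\{0,1,2\}^d$ and $\{0,1,\sqrt2\}^d$ are equally anti-concentrated, but their exponents are about $1/(2\alpha)$ and $\sqrt{2/\alpha}$. Coordinates that vanish with probability $0.99$ and are Gaussian otherwise admit constant-size lists for every $\alpha$.

The optimal list size can be attained efficiently.

**Theorem 1.4** (Efficient algorithm). *There is a constant $C$ such that the following holds for $0<\eta<1$, $\zeta\le\eta/C$ and $n\ge Cd^{2h}$. In time $Cn^{O(1)}\log(2d/\eta)$, one can compute at most $Cd^\kappa$ vectors such that, with probability at least $0.99$, one of them is within $\eta$ of $\ell^*$.*

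The exponent of $n$ is absolute, so time $d^{O(1/\alpha)}$ suffices. On the hypercube this is unconditionally optimal up to the constant in the exponent, because the output is that long.

**Remark 1.5** (The ambiguity lies in $\kappa$ coordinates). The output consists of a constant number of centers, each modified in at most $\kappa$ coordinates. So a constant-size list suffices if errors in $\kappa$ coordinates are forgiven.

On the hypercube we can remove the constant $C$ from the list size. Define
$$N(d,h)=\#\{v\in\mathbb Z^d:\ \|v\|_1\le h-1,\ \ \|v\|_1\equiv h-1 \pmod 2\}.$$
For example, $N(d,2)=2d$ and $N(d,3)=2d^2+1$. In general $N(d,h)\sim(2d)^{h-1}/(h-1)!$ as $d\to\infty$.

**Theorem 1.6** (Exact list size). *Let $D$ be uniform on $\{\pm1\}^d$, let $\zeta=0$, and let $\alpha=1/h$ for an integer $h\ge2$.*

1. *For $d\ge d_0(h)$ and $0<\beta<1$, a sample of size $(d^h/\beta)^{O(1)}$ suffices to output at most $N(d,h)$ vectors that include $\ell^*$ with probability at least $1-\beta$. If $\ell^*$ is rational with denominators at most a given $2^b$, this takes time $O_h(\mathrm{poly}(n,b))$.*
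2. *For every $d$ and $n$, an algorithm with list size $s$ lists $\ell^*$ with probability at most $s/N(d,h)$ for some $\ell^*$.*

Finally, the hypercube exponent does not depend on the outliers being adversarial. In a *uniform mixture of $k$ regressions*, each example is labeled by a uniformly random one of $k$ unknown vectors of norm at most $1$.

**Theorem 1.7** (Mixed linear regression). *Fix $k\ge2$ and let $D$ be uniform on $\{\pm1\}^d$. The optimal size of a list that, with probability $0.99$, approximates every component of a uniform mixture of $k$ regressions to within $1/(2k)$ is $\Theta_k(d^{k-1})$.*

## 2 Overview of our Technique

**Counting values.** To make every member of a family $F$ of linear functions plausible, the adversary must supply each of their distinct values at $x$ as a label. It can afford $1/\alpha$ labels per point on average. If $F$ takes more values than that, a simple test finds a member that is not the target. So we need to understand families that take few values at a random point.

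**Why dilates appear.** Place coefficients $c_1,\dots,c_k$ on any $k$ coordinates. This gives about $d^k$ functions, all with values in $c_1A+\dots+c_kA$. We show that every family with few values is covered by a constant number of translates of such examples.

Anti-concentration alone only shows that two frequently agreeing functions differ in $O(1/\alpha^2)$ coordinates. To reach $\kappa$, we find a sunflower of supports on which all the coefficient patterns coincide. Its petals give independent samples of one sum of dilates, and so they reveal its values.

**An efficient algorithm.** Given an estimate $u$, either $\ell^*-u$ is nearly $\kappa$-sparse, and we enumerate the possibilities, or its value at $x$ has more than $h$ support points. In the second case, moments of degree at most $2h$ reveal a direction that improves $u$. Repeating this would multiply the list size by $d^\kappa$ at every scale. We prevent that growth by pruning after each scale, using an approximate version of the structure theorem.

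**The exact count.** If $F$ takes at most $h$ values at $x$, a polynomial with top-degree part $\langle z,x\rangle^h$ vanishes on $F$. Hence $|F|$ is at most the codimension of the ideal generated by these powers. For the cube this codimension is $N(d,h)$. The structure theorem then lets us replace "at most $h$ values everywhere" by "at most $h$ values on average".

## 3 Preliminaries

In Sections 3–5 and the appendix, we normalize $\mu$ to have mean $0$ and variance $1$. This does not change $\kappa$. The target becomes an affine function of norm $O(\sqrt d)$, and it suffices to approximate that function.

For $g(x)=b+\langle v,x\rangle$, write $\|g\|^2=b^2+\|v\|_2^2=\mathbb E\,g(x)^2$. The *support* of $g$ is the support of $v$. We call $g$ *$k$-sparse* if its support has size at most $k$, and write $\Sigma_k$ for the set of such functions. The intercept $b$ is unrestricted.

**Values.** A *family* is a tuple $F=(\ell_1,\dots,\ell_M)$ of affine functions, with repetitions allowed. For $T\ge0$, let $V_T(F,x)$ be the largest size of a set of indices whose values $\ell_j(x)$ are pairwise more than $T$ apart. Let $E_j(F,T)$ be the set of $x$ for which $j$ belongs to the lexicographically first such largest set. Put
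$$\mathrm{val}_T(F)=\mathbb E_{x\sim D}V_T(F,x)=\sum_j D(E_j(F,T)).$$
Thus $V_0$ counts distinct values. Passing to a subfamily cannot increase $V_T$.

**Orbits.** Given $\ell_1,\ell_2,\ell_3$, let $u$ be their coefficientwise median. Let $c$ be the linear function that keeps the $\kappa$ non-constant coefficients of $\ell_1-u$ of largest magnitude, with ties broken by index. Define
$$\mathrm{Orb}(\ell_1,\ell_2,\ell_3)=\{u+\pi c:\ \pi\text{ a permutation of the coordinates}\}.$$
This set has at most $d^\kappa$ members. The construction commutes with translation and positive scaling.

**Fact 3.1** (Kolmogorov–Rogozin inequality [Ess68]). *Let $\xi_i$ be independent, with independent copies $\xi_i'$. For $T>0$ and an absolute constant $C_0$,*
$$\sup_t\Pr\Big[\Big|\sum_i\xi_i-t\Big|\le T\Big]\le C_0\Big(\sum_i\mathbb E\min\{(\xi_i-\xi_i')^2/T^2,1\}\Big)^{-1/2}.$$

Put $\omega_T(g)=\sum_i\min\{v_i^2/T^2,1\}$. Since $\min\{st,1\}\ge\min\{s,1\}\min\{t,1\}$ for $s,t\ge0$, we obtain
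$$\Pr[|g(x)|\le T]\le C\,\omega_T(g)^{-1/2}.\tag{3.1}$$

**Fact 3.2** (Sunflower lemma [ER60]). *For all $K$ and $m$, every sufficiently long sequence of sets of size at most $K$ has $m$ terms whose pairwise intersections are all equal.*

Call a multiset in $\mathbb R^d$ *$(M,\tau)$-regular* if its empirical measure is within $\tau$ of $D$ on the following sets: every $E_j(F,T)$ with $|F|=M$, and every $\{x:g(x)\in J\}$ with $g$ affine and $J$ an interval. For fixed $j$, the set $E_j$ is a fixed Boolean combination of at most $M^2$ halfspaces. The Vapnik–Chervonenkis inequality therefore gives the following.

**Fact 3.3.** *A sample of $O((M^3d+\log(1/\beta))/\tau^2)$ points from $D$ suffices for $(M,\tau)$-regularity with probability $1-\beta$.*

The next two lemmas are proved in Appendix A. Norms of tensors are Euclidean.

**Lemma 3.4** (Appell tensors). *There are explicit polynomial maps $\Phi_j:\mathbb R^d\to(\mathbb R^d)^{\otimes j}$ and a constant $\Lambda$ with the following properties, where $\Phi=(\Phi_1,\dots,\Phi_{2h})$.*

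1. *Let $g=b+\langle v,\cdot\rangle$, let $Z=g(X)$ with $X\sim D$, and let $f$ be a polynomial of degree at most $2h$. Then*
$$f(g(x))-\mathbb Ef(Z)=\sum_{j=1}^{2h}\frac{\mathbb Ef^{(j)}(Z)}{j!}\langle\Phi_j(x),v^{\otimes j}\rangle\quad\text{for all }x\in\mathbb R^d.$$
2. *If $n\ge Cd^{2h}/\beta^2$, then with probability at least $1-\beta$,*
$$\Big\|\sum_{i\in I'}\Phi(x_i)\Big\|\le\Lambda n\quad\text{for all }I'\subseteq\mathcal I.\tag{3.2}$$

**Lemma 3.5** (Non-degeneracy). *For every $\varepsilon>0$ there is a constant $\lambda>0$ with the following property. If $\|g\|\le1$ and $\mathrm{dist}(g,\Sigma_\kappa)\ge\varepsilon$, then $\mathbb E\,q(g(x))^2\ge\lambda$ for every polynomial $q$ of degree at most $h$ whose coefficient vector has norm $1$.*

## 4 Algorithm for List-Decodable Regression with Optimal List Size

In this section we prove the upper bounds. We use the following theorem, which is proved in Section 5.

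**Theorem 4.1** (Structure theorem). *Fix an integer $h\ge1$, and let $\kappa=\kappa(A,h)$, $B\ge1$ and $\varepsilon_0>0$. There is an $M\ge 4$ such that for every $T\ge0$ there is an $R\ge0$ with the following property in every dimension. If $F=(\ell_1,\dots,\ell_M)$ satisfies*
$$\mathrm{val}_T(F)\le B\quad\text{and}\quad\Pr[V_T(F,x)\le h]\ge\varepsilon_0,\tag{4.1}$$
*then $\ell_{j_4}$ is within distance $R$ of $\mathrm{Orb}(\ell_{j_1},\ell_{j_2},\ell_{j_3})$ for some $j_1<j_2<j_3<j_4$. For $T=0$ one can take $R=0$.*

A *scan* of a set $L$ at radius $R$ picks distinct members of $L$ one at a time. Each must be at distance more than $R$ from the orbit of every triple of earlier picks, taken in order. The scan is *complete* if it makes $M$ picks. Otherwise it gets stuck, and its *cover* is the union of the picks and the orbits of their triples. The cover has at most $M^3d^\kappa$ members, and all of $L$ lies within distance $R$ of it. Scanning at radius $0$ gives:

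**Corollary 4.2.** *If every family of $M$ distinct members of $L$ satisfies (4.1) with $T=0$, then $|L|\le M^3d^\kappa$.*

We now fix constants, in this order.

- Let $\gamma=(h+1-1/\alpha)/4>0$.
- Take $M$ from Theorem 4.1 with $B=h+1$ and $\varepsilon_0=3\gamma/(h+1)$.
- Let $\tau_0=\gamma/(10M)$ and $T_0=\sqrt{8/\tau_0}$.
- Take $R$ from Theorem 4.1 for the threshold $2T_0$, and let $\varepsilon=1/(2R+2)$.

Since $1/\alpha+\gamma=h+1-3\gamma$, Markov's inequality shows that
$$\mathrm{val}_T(F)<1/\alpha+\gamma\quad\text{implies (4.1).}\tag{4.2}$$

> **Algorithm 1.**
>
> **Given:** A sample from $\mathrm{Lin}_D(\alpha,\ell^*)$ and an accuracy $\eta$.
>
> **Output:** A list $L$ of size at most $M^3d^\kappa$.
>
> **Operation:** Draw an auxiliary set $\mathcal X$ of $n$ points from $D$. Set $L=\{0\}$, and let $r=O(\sqrt d)$ be an upper bound on $\|\ell^*\|$. While $r>\eta$:
>
> 1. Apply Lemma 4.5 to $(u,r)$ for every $u\in L$. Let $L'$ be the union of the resulting lists.
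> 2. Scan $L'$ at radius $R\varepsilon r$. If the scan is complete, apply Lemma 4.3 to its picks with $T=T_0\varepsilon r$, delete the selected function from $L'$, and repeat this step.
> 3. Replace $L$ by the cover of the last scan, and halve $r$.

We begin with the test that eliminates a candidate. It holds for all values of $M$ and $\gamma>0$.

**Lemma 4.3** (Elimination). *Let $|F|=M$, $T\ge0$ and $\mathrm{val}_{2T}(F)\ge1/\alpha+\gamma$. Suppose that the inlier points and $\mathcal X$ are $(M,\tau_0)$-regular, where $\tau_0=\gamma/(10M)$. Write $E_j=E_j(F,2T)$ and*
$$n_j=\#\{i\le n:\ x_i\in E_j,\ |y_i-\ell_j(x_i)|\le T\}.$$
*Select the first $j$ that maximizes the score $\Pr_{x\sim\mathcal X}[x\in E_j]-n_j/(\alpha n)$. Then $|y_i-\ell_j(x_i)|>T$ for more than a $2\tau_0$ fraction of the inliers.*

*Proof.* On $E_j\cap E_k$ with $j\ne k$, the functions $\ell_j$ and $\ell_k$ differ by more than $2T$. So no example is counted twice, and $\sum_jn_j\le n$. Therefore
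$$\sum_j\big(D(E_j)-n_j/(\alpha n)\big)\ge\gamma,$$
and the largest score is at least $\gamma/M-\tau_0=9\tau_0$.

If $\ell_j$ fits all but a $2\tau_0$ fraction of the inliers to within $T$, then $n_j/(\alpha n)\ge D(E_j)-3\tau_0$. Its score is then at most $4\tau_0$. ∎

*Proof of Theorem 1.3(1).* By Fact 3.3, the required regularity holds with probability $0.99$. Let $L$ consist of all affine functions that Lemma 4.3, with $T=0$, does not select from any family of size $M$ with $\mathrm{val}_0\ge1/\alpha+\gamma$.

The target fits every inlier, so $\ell^*\in L$. Every family of $M$ members of $L$ has $\mathrm{val}_0<1/\alpha+\gamma$, since otherwise one of them would be selected. By (4.2) and Corollary 4.2, $|L|\le M^3d^\kappa$. ∎

Next we show how to improve an estimate whose error is not nearly sparse.

**Lemma 4.4** (Finding a direction). *There are constants $\delta,\tau_1,\rho>0$ and a polynomial-time algorithm that, given the sample and an affine function $u$, outputs a constant number of unit vectors with the following guarantee.*

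*Suppose that the inlier points are $(M,\tau_1)$-regular, (3.2) holds, and $\zeta\le\delta^2$. Write $g=\ell^*-u=b+\langle v,\cdot\rangle$. If $\|g\|\le1$ and $\mathrm{dist}(g,\Sigma_\kappa)\ge\varepsilon/2$, then some output $z$ has $\langle z,v\rangle\ge\rho$.*

*Proof.* We first describe the algorithm in terms of constants $H,\delta,\nu,c$ chosen below. Both $H$ and $1/\delta$ will be integers greater than $1$.

Cut $[-H,H)$ into half-open intervals $J$ of length $\delta$, with left endpoints $t_J$. Let $S_J=\{i:y_i-u(x_i)\in J\}$. For each $J$, solve the convex program
$$\text{minimize }\|w\|_2\ \text{ over probability vectors $w$ on $S_J$ with }\Big\|\sum_iw_i\Phi(x_i)\Big\|\le\Lambda/\nu.\tag{4.3}$$
If it is feasible, view each $\Psi_j=\sum_iw_i\Phi_j(x_i)$, for $1\le j\le2h$, as a $d\times d^{j-1}$ matrix. Output, with both signs, its left singular vectors with singular value at least $c/2$. The norm constraint bounds their number by a constant.

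*Step 1: an interval with many inliers.* Let $Z=g(X)$ with $X\sim D$, and let $p_0=1,p_1,\dots,p_h$ be the orthonormal polynomials of $Z$. By Lemma 3.5 they exist and their coefficients are bounded by a constant. Consider the Christoffel–Darboux kernel
$$\mathcal K(s,t)=\sum_{j=0}^hp_j(s)p_j(t),\qquad \mathcal K(t)=\mathcal K(t,t)\ge1.$$
Orthonormality gives $\mathbb E\mathcal K(Z)=h+1$.

By Rosenthal's inequality, the moments of $Z$ up to order $4h$ are bounded by a constant, and hence so is $\mathbb E\mathcal K(Z)^2$. By Cauchy–Schwarz and Chebyshev, we can choose a constant $H$ with
$$\mathbb E\big[\mathcal K(Z)\mathbf 1(|Z|\le H-1)\big]\ge h+1-\gamma.$$
On $[-H,H]$, the function $\mathcal K$ is bounded by a constant $K_*$ and is $C$-Lipschitz.

Let $I_J$ be the set of inliers in $S_J$ with $|\zeta_i|\le\delta$. For $i\in I_J$ we have $|g(x_i)-t_J|\le2\delta$. At most a $\delta^2$ fraction of the inliers have $|\zeta_i|>\delta$. Hence
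$$\sum_J|I_J|\mathcal K(t_J)\ \ge\sum_{i\in\mathcal I}\mathcal K(g(x_i))\mathbf 1(|g(x_i)|\le H-1)-C\delta\alpha n\ \ge\ (h+1-\gamma-C\tau_1-C\delta)\,\alpha n .$$
The last step uses regularity on intervals and the bounded variation of $\mathcal K\cdot\mathbf 1_{[-H+1,H-1]}$.

Put $\theta=\alpha\gamma$. For small $\delta$ and $\tau_1$, the right side is at least $(1+2\theta)n$. There are $2H/\delta$ intervals and $\sum_J|S_J|\le n$. So some $J$, with $t=t_J$, satisfies
$$|I_J|\,\mathcal K(t)\ge(1+\theta)|S_J|+\theta\delta n/(2H).\tag{4.4}$$
In particular $|I_J|\ge\nu n$, where $\nu=\theta\delta/(2HK_*)$.

*Step 2: the inliers keep their weight.* By (3.2), the uniform distribution $w^*$ on $I_J$ is feasible for (4.3). The minimizer $w$ satisfies $\langle w,w^*-w\rangle\ge0$, so $\langle w,w^*\rangle\ge\|w\|_2^2\ge1/|S_J|$. Together with (4.4), this gives
$$\sum_{i\in I_J}w_i\ge\frac{|I_J|}{|S_J|}\ge\frac{1+\theta}{\mathcal K(t)}.$$

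*Step 3: a moment detects them.* Let $f(s)=(\mathcal K(s,t)/\mathcal K(t))^2$. This polynomial is nonnegative and has degree at most $2h$. Its coefficients are bounded independently of $\delta$. Also $f(t)=1$ and $\mathbb Ef(Z)=1/\mathcal K(t)$. Thus, for small $\delta$,
$$\sum_iw_if(g(x_i))-\mathbb Ef(Z)\ge\frac{(1+\theta)(1-C\delta)-1}{\mathcal K(t)}\ge\frac{\theta}{2K_*}.$$
The coefficients $\mathbb Ef^{(j)}(Z)/j!$ in Lemma 3.4(1) are bounded. So there is a constant $c>0$ such that $|\langle\Psi_j,v^{\otimes j}\rangle|\ge c$ for some $j$.

Since $\|v\|_2\le1$, it follows that
$$c^2\le\|\Psi_j^\top v\|_2^2\le c^2/4+(\Lambda/\nu)^2\max_z\langle z,v\rangle^2,$$
where $z$ ranges over the outputs. Take $\rho=c\nu/(2\Lambda)$. ∎

**Lemma 4.5** (Refinement). *Given $u$ and $r>0$, one can compute in polynomial time a list of at most $Cd^\kappa$ affine functions with the following guarantee. Suppose that the inlier points are $(M,\tau_1)$-regular, (3.2) holds, $\zeta\le\delta^2r$, and $\|\ell^*-u\|\le r$. Then some member is within $\varepsilon r$ of $\ell^*$.*

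*Proof.* Rescale so that $r=1$. Build a tree of depth $\lceil\rho^{-2}\rceil$ with root $u$. The children of $u'$ are the functions $u'+\rho\langle z,\cdot\rangle$, where $z$ ranges over the outputs of Lemma 4.4 on $u'$. The tree has constant size.

If $\|\ell^*-u'\|\le1$ and $\mathrm{dist}(\ell^*-u',\Sigma_\kappa)\ge\varepsilon/2$, some child lowers the squared distance to $\ell^*$ by at least $\rho^2$. Following such children, we reach a node $u'$ with $\|\ell^*-u'\|\le1$ and $\mathrm{dist}(\ell^*-u',\Sigma_\kappa)<\varepsilon/2$.

A nearest point of $\Sigma_\kappa$ is a coordinate projection of $\ell^*-u'$, so it has norm at most $1$. The unit ball of $\Sigma_\kappa$ has an $\varepsilon/2$-net of size $Cd^\kappa$. Output every sum of a node and a net point. ∎

*Proof of Theorem 1.4.* By Fact 3.3 and Lemma 3.4, with probability $0.99$ both (3.2) holds and the inlier points and $\mathcal X$ are $(M,\min\{\tau_0,\tau_1\})$-regular. Condition on this. Every round has $r>\eta\ge C\zeta$, so we may assume $\zeta\le\min\{\delta^2,\varepsilon\}r$.

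We show by induction that $L$ has a member within $r$ of $\ell^*$. Put $s=\varepsilon r$. By Lemma 4.5, some $\ell\in L'$ is within $s$ of $\ell^*$.

At most a $4/T_0^2$ fraction of the inliers have $|\zeta_i|>T_0s/2$. By Chebyshev and regularity, at most a $4/T_0^2+\tau_0$ fraction have $|(\ell-\ell^*)(x_i)|>T_0s/2$. So $\ell$ fits all but a $2\tau_0$ fraction of the inliers to within $T_0s$.

The picks $F$ of a complete scan violate the conclusion of Theorem 4.1, rescaled by $s$. By (4.2), $\mathrm{val}_{2T_0s}(F)\ge1/\alpha+\gamma$. Hence Lemma 4.3 applies, and $\ell$ is never deleted. The final cover therefore has a member within $Rs+s=r/2$ of $\ell^*$.

Finally, $|L|\le M^3d^\kappa$ and $|L'|\le Cd^{2\kappa}\le Cn$ throughout. Each complete scan deletes a member of $L'$. So each of the $O(\log(2d/\eta))$ rounds takes time $Cn^{O(1)}$. ∎

We have counted arithmetic operations, and treated convex programming and singular value decomposition as exact polynomial-time primitives. The inequalities in Lemma 4.4 have constant slack, so approximate solutions suffice. Multiplying $n$ by $O(\beta^{-2})$ reduces the failure probability to $\beta$.

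### 4.1 Exact List Size on the Hypercube

We use the following extremal bound, proved in Section 5.2.

**Proposition 4.6.** *Let $D$ be uniform on $\{\pm1\}^d$, let $h\ge2$, and put $p=2^{-\binom{h+1}2}$. For $d\ge d_0(h)$, every family $F$ of $N(d,h)+1$ distinct linear functions has $\mathrm{val}_0(F)\ge h+p/2$.*

*Proof of Theorem 1.6(1).* Theorem 1.3(1), with failure probability $\beta/2$, gives a finite list of vectors containing $\ell^*$. In the rational case, we instead run Theorem 1.4 with $\eta=2^{-2b-2}$. We then use continued fractions to round each coordinate to the nearest fraction with denominator at most $2^b$. This list also contains $\ell^*$.

While more than $N=N(d,h)$ distinct vectors remain, choose any $N+1$ of them. Apply Lemma 4.3 with $M=N+1$, $\gamma=p/2$ and $T=0$, and delete the selected vector. By Proposition 4.6, this never deletes $\ell^*$. Since $N\le(2d+1)^{h-1}$, Fact 3.3 supplies the required regularity from $(d^h/\beta)^{O(1)}$ samples.

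For $T=0$, the condition $x\in E_j$ says that $\ell_j(x)$ differs from all earlier values. So the test takes polynomial time. ∎

## 5 Families of Affine Functions with Few Values

### 5.1 Proof of the Structure Theorem

We first treat sparse functions and exact equality of values.

**Lemma 5.1.** *Given $h,B,\varepsilon_0$ and $K$, there is an $M_0$ with the following property. Every family of $M_0$ $K$-sparse functions satisfying (4.1) with $T=0$ has four members $u+c_1,\dots,u+c_4$ such that:*

- *the $c_k$ are $\kappa$-sparse linear functions that are coordinate permutations of one another;*
- *the supports of $u,c_1,\dots,c_4$ are pairwise disjoint.*

*Proof.* We pass to subfamilies a bounded number of times. This preserves (4.1), and the final subfamily can be made arbitrarily large by increasing $M_0$.

By Fact 3.2, we may assume that the supports are $S\cup P_j$. Here the kernel $S$ and the petals $P_j$ are pairwise disjoint, and all petals have the same size.

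*The coefficients take few values.* A *slot* specifies a coordinate $t_j$ in the support of each $\ell_j$. It is either one fixed element of $S$, or the $k$th smallest element of $P_j$ for a fixed $k$. There are at most $K$ slots.

Fix a slot. Suppose that $m$ members have distinct coefficients $a_1,\dots,a_m$ there, necessarily nonzero. Draw $x\sim D$, and resample the coordinates in $\{t_1,\dots,t_m\}$ to obtain $x'\sim D$. Then
$$\ell_j(x)-\ell_j(x')=a_j\Delta_j,\qquad\Delta_j=x_{t_j}-x'_{t_j}.$$
The number $U$ of distinct values among the $a_j\Delta_j$ is at most $V_0(F,x)V_0(F,x')$. By Cauchy–Schwarz, $\mathbb E\sqrt U\le B$. Let $p=\Pr[\Delta_1\ne0]>0$.

For a kernel slot, $U=m$ with probability at least $p$. So $m\le B^2/p^2$.

For a petal slot, the $\Delta_j$ are i.i.d. Let $Y$ count the nonzero $\Delta_j$. Let $Q$ count the ordered pairs $(i,j)$, allowing $i=j$, with $a_i\Delta_i=a_j\Delta_j\ne0$. Given $\Delta_i\ne0$, the numbers $a_i\Delta_i/a_j$ are distinct, and therefore
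$$\sum_{j\ne i}\Pr[\Delta_j=a_i\Delta_i/a_j\mid\Delta_i]\le1.$$
Hence $\mathbb EQ\le2m$. If $m\ge16/p$, Chebyshev and Markov show that $Y\ge pm/2$ and $Q\le8m$ hold together with probability at least $1/2$. On that event, $U\ge Y^2/Q\ge p^2m/32$. In all cases $m\le128B^2/p^2$.

By pigeonhole over the slots, we may now assume $\ell_j=b_j+u_0+c_j$. Here $u_0$ is a fixed linear function on $S$, and the $c_j$ are copies of one linear function on the petals. The variables $\xi_j=c_j(x)$ are i.i.d.

*The intercepts take few values.* Suppose that $m$ of the $b_j$ are distinct. Among these, let $Q$ count the ordered pairs with $b_i+\xi_i=b_j+\xi_j$. The same conditioning gives $\mathbb EQ\le2m$, so $B\ge\mathbb E[m^2/Q]\ge m/2$. By pigeonhole, we may assume $\ell_j=u+c_j$ for a fixed $u$.

*The petals are small.* Suppose that they have more than $\kappa$ elements. We claim that there is $\theta=\theta(\mu,h)>0$ with $\Pr[\xi_j\notin W]\ge\theta$ whenever $|W|\le h$. To see this, condition on all but $\kappa+1$ coordinates of the petal.

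- If $A$ is finite, the remaining sum takes more than $h$ values, by the definition of $\kappa$. Each has probability at least $(\min_{a\in A}\mu(\{a\}))^{\kappa+1}$.
- If $A$ is infinite, then $\kappa=0$ and one coordinate remains. Fix $h+1$ disjoint intervals of positive $\mu$-measure. Any set of $h$ values of that coordinate misses one of them.

Now reveal $\xi_1,\dots,\xi_m$ in order. Until $h+1$ values have appeared, each new draw is a new value with probability at least $\theta$. Hence $\Pr[V_0(F,x)\le h]\le\Pr[\mathrm{Bin}(m,\theta)\le h]$. This is less than $\varepsilon_0$ for large $m$, a contradiction. ∎

For the approximate statement, we replace a sequence of counterexamples by one exact family. The exact family records which linear relations among the coefficients hold up to bounded error.

*Proof of Theorem 4.1.* Choose an integer $K$ with $\binom{h+1}2C/\sqrt K<\varepsilon_0$, where $C$ is the constant in (3.1). Take $M_0$ from Lemma 5.1 and set $M=hM_0$. Neither depends on $T$. Assume first that $T>0$.

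*Step 1: reduction to sparse functions.* By (3.1) and (4.1), no $h+1$ members of $F$ have $\omega_T(\ell_i-\ell_j)>K$ for all pairs. Take a maximal set with this pairwise property. It has at most $h$ members, so one of them, say $\ell_0$, satisfies $\omega_T(\ell_j-\ell_0)\le K$ for at least $M_0$ indices $j$.

Keep $M_0$ of these indices, in order, and subtract $\ell_0$. Then
$$\ell_j=s_j+e_j,\qquad s_j\in\Sigma_K,\qquad\|e_j\|\le T\sqrt K,$$
where $s_j$ consists of the intercept and the coefficients of magnitude greater than $T$.

*Step 2: a limiting family.* Suppose that no $R$ works. Then there are families $F^{(t)}$, $t=1,2,\dots$, of the form in Step 1 that satisfy (4.1) and for which all the distances in the conclusion tend to infinity.

After renaming coordinates and passing to a subsequence, the supports of the $s_j^{(t)}$ do not depend on $t$. Renaming can change tie-breaking in $\mathrm{Orb}$, but the argument below works for any tie-breaking. The tuples $s^{(t)}=(s_j^{(t)})_j$ now lie in the fixed finite-dimensional space $\mathcal V$ of tuples supported on these sets.

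Pass to a subsequence that maximizes the dimension of the linear space
$$\mathcal W=\{\varphi\in\mathcal V^*:\ \varphi(s^{(t)})\text{ is bounded}\}.$$
Then $|\varphi(s^{(t)})|\to\infty$ for every $\varphi\notin\mathcal W$, since otherwise a further subsequence would enlarge $\mathcal W$.

Call a functional *elementary* if it is a single coefficient or a difference of two coefficients, with intercepts included. Choose $\bar s\in\mathcal V$ that is annihilated by $\mathcal W$ but by no elementary functional outside $\mathcal W$. This is possible because each of those finitely many functionals is nonzero on the annihilator of $\mathcal W$.

*Step 3: the limit has few values.* Evaluate all functions on one infinite i.i.d. sequence $x$. If $\bar s_i(x)\ne\bar s_j(x)$, the functional $s\mapsto s_i(x)-s_j(x)$ lies outside $\mathcal W$. Hence $|s_i^{(t)}(x)-s_j^{(t)}(x)|\to\infty$. The variables $e_j^{(t)}(x)$ have bounded second moments, so
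$$\Pr\big[V_T(F^{(t)},x)\ge V_0(\bar s,x)\big]\to1.$$
It follows that $\bar s$ satisfies (4.1) with $T=0$. Lemma 5.1 gives indices $j_1<\dots<j_4$ with $\bar s_{j_k}=u+c_k$ and $c_k=\pi_kc_1$.

*Step 4: returning to the sequence.* Let $u^{(t)}$ consist of the intercept of $s_{j_1}^{(t)}$ and its coefficients on the support of $u$. Let $c^{(t)}$ consist of its coefficients on the support of $c_1$.

Every coefficient of $s_{j_k}^{(t)}-u^{(t)}-\pi_kc^{(t)}$ is the value at $s^{(t)}$ of an elementary functional that vanishes at $\bar s$. Such a functional lies in $\mathcal W$. Therefore, in norm as $t\to\infty$,
$$\ell_{j_k}^{(t)}=u^{(t)}+\pi_kc^{(t)}+O(1).$$
The functions $\pi_kc^{(t)}$ have disjoint supports. So the coefficientwise median of $u^{(t)}+\pi_kc^{(t)}$ over $k=1,2,3$ is $u^{(t)}$. A median moves by at most the largest change in its arguments. Hence the median $\hat u$ of $\ell_{j_1}^{(t)},\ell_{j_2}^{(t)},\ell_{j_3}^{(t)}$ equals $u^{(t)}+O(1)$.

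Thus $\ell_{j_1}^{(t)}-\hat u=c^{(t)}+O(1)$. Since $c^{(t)}$ is $\kappa$-sparse and linear, any best $\kappa$-sparse linear approximation $\hat c$ to the left side also equals $c^{(t)}+O(1)$. So the orbit member $\hat u+\pi_4\hat c$ is within $O(1)$ of $\ell_{j_4}^{(t)}$, a contradiction.

Finally, suppose that $F$ satisfies (4.1) with $T=0$. Then $tF$ satisfies it with $T=1$ for every $t>0$. Letting $t\to\infty$ gives the conclusion with $R=0$. ∎

### 5.2 The Extremal Family on the Hypercube

The next lemma combines the duality between powers of linear forms and fat points [EI95] with a dimension count equivalent to [BO15, Theorem 3.6]. We include the proof.

**Lemma 5.2.** *If a finite set $F\subset\mathbb R^d$ satisfies $|\{\langle\ell,x\rangle:\ell\in F\}|\le h$ for every $x\in\{\pm1\}^d$, then $|F|\le N(d,h)$.*

*Proof.* The ideal of polynomials in $\mathbb R[z_1,\dots,z_d]$ vanishing on $F$ has codimension $|F|$, and so does the ideal of their top-degree forms. For each vertex $x$, some product $\prod_{i=1}^h(\langle z,x\rangle-a_i)$ vanishes on $F$. Hence $|F|$ is at most the codimension of
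$$\mathcal J=\big(\langle z,x\rangle^h:\ x\in\{\pm1\}^d\big).$$

Pair forms of degree $m$ by $(P,G)\mapsto P(\partial)G$. Let $\mathcal G_m$ be the annihilator of the degree-$m$ part of $\mathcal J$. The codimension of $\mathcal J$ is $\sum_m\dim\mathcal G_m$. For a form $Q$ of degree $m-h$,
$$\langle\partial,x\rangle^hQ(\partial)G=h!\,(Q(\partial)G)(x).$$
By Euler's identity, $\mathcal G_m$ therefore consists of the forms of degree $m$ that vanish to order at least $m-h+1$ at every vertex.

This space is invariant under sign changes of the variables. It is thus the direct sum, over $e\in\{0,1\}^d$, of its subspaces of forms $z^eP(z_1^2,\dots,z_d^2)$. Such a form vanishes at each vertex to the same order as $P$ vanishes at $(1,\dots,1)$.

Expand the homogeneous polynomial $P(w)$ in the basis $w_1^a\prod_{i\ge2}(w_i-w_1)^{k_i}$. Its order of vanishing is the least $|k|=\sum_i k_i$ that occurs. Since $m=|e|+2a+2|k|$, the condition $|k|\ge m-h+1$ becomes
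$$|e|+2a+|k|\le h-1.$$
The number of such triples $(e,a,k)$ is the coefficient of $t^{h-1}$ in
$$\frac{(1+t)^d}{(1-t^2)(1-t)^{d-1}}\cdot\frac1{1-t}=\frac1{1-t^2}\Big(\sum_{j\in\mathbb Z}t^{|j|}\Big)^d.$$
That coefficient is $N(d,h)$. ∎

*Proof of Proposition 4.6.* By Lemma 5.2, some $h+1$ members of $F$ take distinct values at some vertex. The product of their pairwise differences is a nonzero function on the cube of degree at most $\binom{h+1}2$. A nonzero function of degree at most $m$ is nonzero on at least a $2^{-m}$ fraction of the cube. So $\Pr[V_0(F,x)\ge h+1]\ge p$, and
$$\mathrm{val}_0(F)\ge h+p-h\Pr[V_0(F,x)\le h-1].$$

Suppose that $\mathrm{val}_0(F)<h+p/2$. Then $\Pr[V_0(F,x)\le h-1]\ge p/(2h)$. Apply Corollary 4.2 with $h-1$ in place of $h$, and with $B=h+1$ and $\varepsilon_0=p/(2h)$. Since $\kappa(\{\pm1\},h-1)=h-2$, we get $|F|=O_h(d^{h-2})$. But $|F|>N(d,h)\ge\binom d{h-1}$, which is a contradiction for large $d$. ∎

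## 6 Information-Theoretic Lower Bounds

We return to the original coordinates and to linear targets. The adversary below extends the one in [KKK19, Section 6].

**Lemma 6.1.** *Let $F$ be a finite subset of the unit ball with pairwise distances greater than $2\eta$. Suppose that a set $Y$ of at most $h$ reals contains $\langle\ell,x\rangle$ for all $\ell\in F$ and $x\in A^d$. Then any algorithm with list size $s$ lists a vector within $\eta$ of $\ell^*$ with probability at most $s/|F|$ for some $\ell^*\in F$, even when $\zeta=0$.*

*Proof.* For each inlier $(x_i,y_i)$, the adversary adds $(x_i,y)$ for every $y\in Y\setminus\{y_i\}$. This gives at most $h\alpha n\le n$ pairs. It fills the remaining places with $(0,0)$.

The resulting multiset does not depend on $\ell^*\in F$. Each output vector is within $\eta$ of at most one member of $F$. Averaging over a uniformly random $\ell^*\in F$ proves the claim. ∎

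*Proof of Theorem 1.3(2).* The case $\kappa=0$ is trivial. Otherwise take $c_1,\dots,c_\kappa$ from Definition 1.2, scaled so that $\sum_jc_j^2=1$. Apply Lemma 6.1 with
$$F=\Big\{\sum_jc_je_{i_j}:\ i_1<\dots<i_\kappa\Big\},\qquad Y=c_1A+\dots+c_\kappa A,\qquad\eta_0=\tfrac12\min_j|c_j|.\qquad∎$$

*Proof of Theorem 1.6(2).* For every $v$ counted by $N(d,h)$ and every $x\in\{\pm1\}^d$, the value $\langle v,x\rangle$ lies in $\{-(h-1),-(h-3),\dots,h-1\}$. This set has $h$ elements. Divide by $h-1$ and apply Lemma 6.1. ∎

For mixtures, the same set of labels must be produced by a few linear functions. The rows of a Helmert-type matrix achieve this.

**Lemma 6.2.** *For $\sigma\in\{\pm1\}^s$, let $g_0(\sigma)=\sum_{i=1}^s\sigma_i$, and let $g_j(\sigma)=-j\sigma_j+\sum_{i>j}\sigma_i$ for $1\le j\le s$. For every $\sigma$, the values $g_0(\sigma),\dots,g_s(\sigma)$ are a permutation of $-s,-s+2,\dots,s$.*

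*Proof.* We use induction, the case $s=0$ being trivial. Passing from $s-1$ to $s$ adds $\sigma_s$ to every old value. This produces all the required values except $-s\sigma_s$, which is $g_s(\sigma)$. ∎

*Proof of Theorem 1.7.* Let $s=k-1$. For each choice of $i_1<\dots<i_s$, take the uniform mixture of the functions $g_j(x_{i_1},\dots,x_{i_s})/s$, for $0\le j\le s$. They have norm at most $1$.

By Lemma 6.2, in each of these $\binom d{k-1}$ mixtures the label is independent of $x$ and uniform on the same set. So the mixtures have the same distribution. Their components $g_0/s$ are pairwise at least $\sqrt2/s>1/k$ apart. Averaging as in Lemma 6.1 shows that the list needs at least $0.99\binom d{k-1}$ members.

For the upper bound, run Algorithm 1 with $\alpha=2/(2k+1)$, so that $h=k$ and $\kappa=k-1$. With high probability every component labels at least $\alpha n$ examples, and the first $\alpha n$ of them can serve as inliers. Take the failure probability to be $0.001/k$ and use a union bound over the components. ∎

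**The values of $\kappa$.** Nonempty finite subsets of a torsion-free abelian group satisfy $|X+Y|\ge|X|+|Y|-1$. Hence $|c_1A+\dots+c_kA|\ge k(|A|-1)+1$. Equality holds when $A$ is an arithmetic progression and all $c_j=1$. This gives the first two rows of the table in Section 1.1. The last row is immediate.

For $A=\{0,1,\sqrt2\}$, taking all $c_j=1$ gives $\binom{k+2}2$ sums. In the other direction, write $S_k=c_1A+\dots+c_kA$. Every $c_jA$ has at least two elements modulo $c_k\mathbb Q$, so $S_{k-1}$ meets at least $k$ cosets of $c_k\mathbb Q$. Adding $\{0,c_k\}$ creates a new element in each of them. Thus $|S_k|\ge|S_{k-1}|+k$, and so $|S_k|\ge1+\binom{k+1}2$. Therefore $\kappa=\sqrt{2h}+O(1)$.

## Appendix A. Polynomials under Product Distributions

*Proof of Lemma 3.4.* Define symmetric tensors $\Phi_j(x)$ by the identity of formal power series
$$\frac{e^{\langle t,x\rangle}}{\mathbb Ee^{\langle t,X\rangle}}=\sum_{j\ge0}\frac{\langle\Phi_j(x),t^{\otimes j}\rangle}{j!}.$$
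Put $t=sv$, multiply by $\mathbb Ee^{sZ}$, and compare coefficients of $s^m$. This proves part 1 for $f(z)=z^m$, and hence for all $f$.

Let $a_m$ be the univariate polynomials given by the same formula in dimension one. Then $a_0=1$ and $\mathbb Ea_m(X_1)=0$ for $m\ge1$. By independence, the entry of $\Phi_j(x)$ whose index contains each $i$ exactly $m_i$ times is $\prod_ia_{m_i}(x_i)$.

Entries involving different sets of coordinates are therefore orthogonal. Each set of coordinates occurs in a bounded number of entries, and every entry has bounded second moment. Hence
$$\mathbb E\langle U,\Phi(X)\rangle^2\le C\|U\|^2\quad\text{for all }U,\qquad\mathbb E\|\Phi(X)\|^2\le Cd^{2h}.$$

By symmetrization and the contraction principle,
$$\mathbb E\sup_{\|U\|\le1}\Big|\frac1{|\mathcal I|}\sum_{i\in\mathcal I}|\langle U,\Phi(x_i)\rangle|-\mathbb E|\langle U,\Phi(X)\rangle|\Big|\le4\sqrt{Cd^{2h}/|\mathcal I|}.$$
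By Markov's inequality, the supremum is at most $1$ with probability $1-\beta$ at the stated sample size. For every $I'\subseteq\mathcal I$,
$$\Big\|\sum_{i\in I'}\Phi(x_i)\Big\|\le\sup_{\|U\|\le1}\sum_{i\in\mathcal I}|\langle U,\Phi(x_i)\rangle|.$$
So (3.2) holds with $\Lambda=1+\sqrt C$. ∎

*Proof of Lemma 3.5.* Suppose that there are admissible sequences $g_t$ and $q_t$, in varying dimensions, with $\mathbb E\,q_t(g_t(x))^2\to0$. Sort the non-constant coefficients of $g_t$ by decreasing magnitude, and write
$$g_t(x)=b_t+\sum_{i\le\kappa+1}v_{t,i}x_i+W_t.$$
Here $W_t$ is centered, has variance at most $1$, and is independent of $x_1,\dots,x_{\kappa+1}$.

Pass to a subsequence along which $b_t\to b$, $v_{t,i}\to c_i$ and $q_t\to q\ne0$, and along which both the law and the variance of $W_t$ converge. Then $g_t(x)$ converges in law to $Z=b+\sum_ic_ix_i+W$, with $W$ independent of $x_1,\dots,x_{\kappa+1}$.

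- If $c_{\kappa+1}\ne0$, all the $c_i$ are nonzero. The support of $Z$ contains a translate of $c_1A+\dots+c_{\kappa+1}A$, which has more than $h$ points.
- If $c_{\kappa+1}=0$, the coefficients of $W_t$ tend to zero uniformly, and its variance is at least $\varepsilon^2-o(1)$. By Lindeberg's theorem, $W$ is a non-degenerate Gaussian.

In both cases $q$ does not vanish on the whole support of $Z$. By the portmanteau theorem,
$$0<\mathbb E\,q(Z)^2\le\liminf_t\mathbb E\,q_t(g_t(x))^2=0,$$
a contradiction. ∎
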